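# Worst-Case Tit-for-Tat Debt under Independent Mobility Is Logarithmic in Network Size, Unless Exchange Is One-for-One

Claude

*Autonomous unpublished manuscript*

**Abstract.** In peer-to-peer scheduling with tit-for-tat constraints, each of $K$ users must upload $\alpha$ packets for every packet it downloads beyond a free rate. This paper asks how much debt a user must be allowed to carry if the network is to deliver a fraction $1-\epsilon$ of its optimal expected throughput. It treats cell-partitioned wireless networks with non-overlapping access points, where device states are independent of each other and i.i.d. over slots. The required debt is $O(1/\epsilon)$ as $\epsilon\to0$. The worst-case coefficient, over all such networks and all free rates including zero, is $\Theta(\log K)$ for each fixed $0<\alpha<1$, and $\Theta(1)$ for $\alpha=1$. The lower bounds hold even for algorithms that know the future. The matching algorithms are causal, but use the mobility statistics. Independence is essential when $\alpha=1$: correlated mobility can force a coefficient of order $\sqrt{\log K}$.

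## I. Introduction

Suppose that $K$ mobile users fetch files from one another and from access points. To discourage free riding, user $k$ is charged $\alpha$ for each packet it receives. It is credited one unit for each packet it sends, and is forgiven $\beta_k$ units per slot. Its unpaid balance is its *debt*. A deterministic limit on debt bounds what a user can owe when it leaves. A small limit also forces the network to pass up useful transmissions.

Neely [1] records these debts in *reputation queues*. His drift-plus-penalty algorithm comes within $O(1/V)$ of optimal utility. If the utilities have bounded slopes and every $\beta_k$ is positive, it keeps all debts below $C_1+C_2V$. For total throughput, the coefficient $C_2$ given there has order $K/\min_k\beta_k$, and no bound is given without a free rate. This paper determines how far the dependence on $K$ can be improved, uniformly in the free rates, by any algorithm.

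The results concern the cell-partitioned network of [1], with i.i.d. slots and non-overlapping access points. The first three assume that devices move and fade independently.

- For $0<\alpha<1$, there is a network in which a throughput loss of at most $\epsilon$ requires debt $\Omega((1-\alpha)\log K/\epsilon)$ for small $\epsilon$. It uses some exponentially rare links, and its free rate is zero or exponentially small. With zero free rate, drift-plus-penalty can reach debt $V\alpha^{-K}$ on it.
- Debt $72\ln(K+1)/\epsilon+C$ always suffices to give every user a fraction $1-\epsilon$ of its optimal rate. Here $C$ depends on the network but not on $\epsilon$.
- For $\alpha=1$, debt $41/\epsilon+C$ suffices. Thus the lenient exchange ratios are the ones that need more credit to approach their own optimum.
- With correlated mobility, debt $\Omega(\sqrt{\log K}/\epsilon)$ can be necessary even for $\alpha=1$.

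The algorithms serve to show that the bounds for independent mobility are tight. Unlike the algorithm in [1], they use the distribution of the topology state, and no claim is made about their running time.

Tit-for-tat constraints were introduced into stochastic network optimization in [2]. Classical tradeoff bounds such as [3][4] describe average backlog as a function of $\epsilon$ in a fixed system. Dependence on network size has been studied for systems that conserve tokens or vehicles, which correspond to $\alpha=1$. The works [5][6] achieve a fraction $m/(m+n-1)$ of optimal throughput with $m$ units at $n$ stations, but do not cap individual stations. Mirror backpressure [7] allows caps, with network-dependent constants. Size-independent tail bounds for a symmetric token system appear in [8].

The closest deterministic bound is due to Smirnov and Vershynin [9]. They confine a random walk to a cube by discarding steps, at a rate independent of dimension. Their steps have independent random signs. Here a link may have no reverse, and many dependent transmissions occur at once. Section IV shares their idea of maintaining a stationary density on a cube, and combines it with data augmentation sampling [10]. Section V uses the product-form theory of misanthrope processes [11][12]. The new ingredient there is a choice of rates that are valid acceptance probabilities and are close to one on average.

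## II. Basic Model

### A. Network Structure

Time is slotted. The topology state $\omega(t)$ takes finitely many values and is i.i.d. over slots. It determines the subcell of each user, and the amount $S_{nk}(t)$ carried by a transmission from device $n$ to user $k$. Set $S_{nk}(t)=0$ if $n$ lacks the file that $k$ wants, and choose units so that $S_{nk}(t)\le1$.

Each subcell supports one transmission per slot between two users inside it. Each access point can send to one user per slot in the subcells it covers. No subcell is covered by two access points.

Call the subcells and access points *schedulers*. An *option* is a link together with a positive rate, or the decision to idle. The *menu* of a scheduler is its set of currently available options. A transmission matrix $\mu(t)=(\mu_{nk}(t))$ is formed by choosing one option from each menu.

The network has *independent mobility* if:

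- $\omega(t)=(\omega_n(t))$ consists of mutually independent device states, with arbitrary distributions;
- $\omega_n$ determines the location of device $n$;
- $S_{nk}$ is a function of $(\omega_n,\omega_k)$.

Independent link fading is included by placing each fading variable in the state of its receiver. These networks have the following locality property.

**(L)** Changing one device state from $s$ to $s'$ affects at most four schedulers, and these are determined by the device, $s$ and $s'$.

For a user, they are its old and new subcells and the access points covering them. For an access point, only its own menu is affected.

### B. Optimization Objective

Fix $0<\alpha\le1$ and free rates $\beta_k\ge0$. Let $x_k(\mu)$ and $y_k(\mu)$ be the amounts that user $k$ receives and sends under $\mu$. Define the linear map
$$d_k(\mu)=\alpha x_k(\mu)-y_k(\mu).$$
Every transmission matrix has $\|d(\mu)\|_\infty\le2$. The reputation queues of [1] start at zero and obey
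$$H_k(t+1)=\max[H_k(t)+d_k(\mu(t))-\beta_k,\,0].$$
An algorithm has *debt limit* $D$ if, with probability 1, $H_k(t)\le D$ for all $k$ and $t$. Equivalently, for every user $k$ and every interval $I$ of slots,
$$\sum_{t\in I}\big[d_k(\mu(t))-\beta_k\big]\le D. \tag{1}$$

Let $\Lambda$ be the compact convex set of mean matrices of randomized policies that observe only the current state. Under any algorithm, even one that knows the future, $E[\mu(t)]\in\Lambda$. Call $\lambda\in\Lambda$ *feasible* if $d_k(\lambda)\le\beta_k$ for all $k$. The optimal throughput is the maximum of $\sum_kx_k(\lambda)$ over feasible $\lambda$.

Write $\overline x_k$ for the time average of $E[x_k(\mu(t))]$. Achievability results use the $\liminf$, and converse results use the $\limsup$. Let $D^*(\epsilon)$ be the infimum of the debt limits with which a causal algorithm attains a fraction $1-\epsilon$ of optimal throughput. Define
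$$c^*(K,\alpha)=\sup\ \limsup_{\epsilon\to0}\ \epsilon D^*(\epsilon),$$
where the supremum is over all $K$-user networks with independent mobility and all free rates.

**Theorem 1.** *For $K\ge16$ and $0<\alpha<1$,*
$$\frac{(1-\alpha)\ln K}{800}\le c^*(K,\alpha)\le72\ln(K+1),
\qquad
\frac1{16}\le c^*(K,1)\le41.$$

This follows from Theorems 2–5 below. The upper bounds give $\overline x_k\ge(1-\epsilon)x_k(\lambda)$ for every user and any prescribed feasible $\lambda$. Hence they also apply to the concave utilities of [1], including proportional fairness.

Both upper bounds use a *reference policy* $\mu^*(\omega,\zeta)$ with mean $\lambda$. In it, scheduler $z$ decides from its own menu and a private independent random variable $\zeta_z$. To construct one, take any policy with mean $\lambda$, and let each scheduler sample from the conditional law of its decision given its menu.

## III. The Lower Bound

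### A. Example Network

Fix $0<\alpha<1$ and $K\ge16$. Give all users the same free rate $\beta$, where $0\le\beta\le(1-\alpha)\alpha^K/8$. Define $r_1=1/4$ and $r_{k+1}=\alpha r_k-\beta$. This sequence decreases, and
$$\alpha^{k-1}/8\le r_k\le\alpha^{k-1}/4\qquad(1\le k\le K+1). \tag{2}$$

Arrange $K$ subcells in a ring. On each slot, user $k$ visits subcell $k$ or $k+1$ (mod $K$) with equal probability. It holds the file wanted by user $k+1$ (mod $K$). One access point serves only user 1. All transmissions carry one packet.

Neighbors meet with probability $1/4$. Independent ON/OFF fading can therefore be chosen so that:

- link $(k-1,k)$ is available with probability $r_k$, for $2\le k\le K$;
- link $(K,1)$ is available with probability $r_{K+1}$;
- the access point link is available with probability $r_1-r_{K+1}$.

No two links compete. Using every available link gives user $k$ download rate $r_k$ and upload rate $r_{k+1}$, which is feasible. The optimal throughput is therefore $\sum_{k=1}^Kr_k$.

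### B. Bound for All Algorithms

Each link has its own time scale. A long shortage on a slow link throttles all users before it. Such shortages are rare on any one link, but there are order $K$ independent time scales on which they can occur.

**Lemma 1.** *If $X$ is binomial $(n,p)$ with $0<p\le1/4$, and $0\le u\le1$, then*
$$\Pr[X\le(1-u)np+1]\ge\tfrac14\exp(-\tfrac43u^2np).$$

*Proof.* A binomial median is at most the ceiling of the mean [14]. So the event has probability at least $1/2$ when the success probability is $(1-u)p$. The likelihood ratio of that law to the original law has second moment
$$\big(1+u^2p/(1-p)\big)^n\le\exp(\tfrac43u^2np).$$
The result follows from the Cauchy–Schwarz inequality. ∎

**Theorem 2.** *On the ring network, every algorithm with debt limit $D$, even one that knows the entire future, loses at least a fraction*
$$\frac1{800}\min\left[1,\ \frac{(1-\alpha)\ln K}{D+1}\right]$$
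*of the optimal throughput.*

*Proof.* For an interval $I$, let $O_k(I)$ count the download opportunities of user $k$. Let $X_k(I)\le O_k(I)$ count its downloads, and define the shortfall $\Delta_k(I)=r_k|I|-X_k(I)$.

For $k<K$, constraint (1) reads $\alpha X_k(I)-\beta|I|-X_{k+1}(I)\le D$. That is, $\alpha\Delta_k(I)\ge\Delta_{k+1}(I)-D$. Iterating gives
$$\alpha^{k-j}\Delta_j(I)\ge\Delta_k(I)-\frac D{1-\alpha}\qquad(j<k). \tag{3}$$

Define
$$G=\frac{D+1}{1-\alpha},\qquad\delta=\min\left[\frac12,\frac{\ln K}{22G}\right],\qquad m=\lceil K/2\rceil.$$
Let $\mathcal T$ be the set of even $k$ with $m+2\le k\le K-1$. Then $|\mathcal T|\ge\lfloor K/4\rfloor-1\ge K/8$. The opportunities of user $k$ depend only on the states of users $k-1$ and $k$ (mod $K$). Hence the opportunity processes of users in $\mathcal T$ are mutually independent, and are independent of those of users $1,\dots,m$.

For $k\in\mathcal T$, let $\tau_k$ be the power of two with $G/\delta\le r_k\tau_k<2G/\delta$. Partition time into consecutive intervals of length $\tau_k$, starting at slot 0. Call such an interval $I$ *bad* if
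$$O_k(I)\le(1-2\delta)r_k\tau_k+1.$$
By Lemma 1, this has probability at least
$$\tfrac14\exp(-32\delta G/3)\ge1/(4\sqrt K).$$
By independence, each slot lies in a bad interval of some $k\in\mathcal T$ with probability at least $1-e^{-\sqrt K/32}>1/9$.

Suppose $I$ is bad for $k$, and let $j\le m$. The right side of (3) is at least $2\delta r_k|I|-G\ge\delta r_k|I|$. By (2), $\alpha^{j-k}r_k\ge r_j/2$. Therefore
$$X_j(I)\le(1-\delta/2)r_j|I|. \tag{4}$$

Now partition time into frames of length $\tau=\max_k\tau_k$, and fix a frame $F$. Any two bad intervals are nested or disjoint. So their union $\mathcal B$ within $F$ is a disjoint union of bad intervals, and (4) gives
$$X_j(F)\le(1-\delta/2)r_j|\mathcal B|+O_j(F\setminus\mathcal B).$$
The set $\mathcal B$ is independent of the opportunities of user $j$, and $E|\mathcal B|\ge\tau/9$. Thus $E[X_j(F)]\le(1-\delta/18)r_j\tau$.

Users $1,\dots,m$ carry at least half of the optimal throughput, and no user $k$ can exceed rate $r_k$. The fraction lost is at least $\delta/36$, which proves the result. ∎

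### C. Bound for Drift-Plus-Penalty

With utility $\sum_k\overline x_k$, the algorithm of [1] keeps additional queues $Q_k$. While user $k$ receives nothing, $Q_k$ rises to at least $V$ and stays there. On the ring, an available link $(n,k)$ is used whenever $Q_k+H_n-\alpha H_k>0$, where $H_n=0$ for the access point.

**Lemma 2.** *On the ring with $\beta=0$, any debt limit satisfied by this algorithm is at least $V\alpha^{-K}$.*

*Proof.* Consider the sample path on which link $(K,1)$ never appears, and the other links appear one at a time in round-robin order. Every finite prefix has positive probability, so the debt limit holds on this path.

User $K$ never uploads, so it downloads finitely often. Then user $K-1$ uploads finitely often, and so on. Hence all transmissions eventually stop. Later every $Q_k$ is at least $V$, yet every link is refused. So $\alpha H_1\ge V$ and $\alpha H_k\ge H_{k-1}$ for $k\ge2$. ∎

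## IV. The Dynamic Algorithm

Assume independent mobility. Fix a feasible $\lambda$ and $0<\epsilon<1$, and set
$$\theta=\epsilon/36,\qquad q=e^{-16\theta},\qquad R=\ln(K+1)/\theta.$$
The algorithm is built from a virtual ledger that stays in a cube. This ledger follows each accepted set of transmissions with a fictitious random repayment. The repayments are then removed by taking a conditional expectation.

### A. Virtual Ledger

A *trial* $\Xi$ consists of independent copies $\omega'_n$ of the device states, independent Bernoulli$(q)$ bits $\sigma_n$, and the scheduler variables $\zeta$. Its transmissions are
$$\hat\mu_{nk}(\Xi)=\sigma_n\sigma_k\,\mu^*_{nk}(\omega',\zeta).$$
Thus $E[\hat\mu(\Xi)]=q^2\lambda$. Write $d(\Xi)$ for $d(\hat\mu(\Xi))$.

Let $W\in\mathbb R^K$ be independent of $\Xi$, with density proportional to $e^{-\theta\|w\|_1}$. Let $\rho$ be the law of $Y=W-d(\Xi)$. Let $P_y$ be the conditional law of $\Xi$ given $Y=y$. It is the law of a trial reweighted by $e^{-\theta\|y+d(\Xi)\|_1}$.

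**Lemma 3.** *For each $y$, one can observe the real state $\omega$ and generate $\Xi$ with law $P_y$, in such a way that every scheduler's choice in $\hat\mu(\Xi)$ belongs to its real menu.*

*Proof.* A single transmission contributes a vector of $\ell_1$ norm at most 2 to $d$. By (L), changing one pair $(\omega_n',\sigma_n)$ removes at most four transmissions and adds at most four. So it changes $d(\Xi)$ by at most 16 in $\ell_1$ norm. Therefore, under $P_y$ and given all other variables, the probability that $(\omega_n',\sigma_n)=(s,1)$ is at most
$$e^{16\theta}q\Pr[\omega_n=s]=\Pr[\omega_n=s].$$
By averaging, the same bound holds for the law $p_n$ of this pair given only the pairs of devices $1,\dots,n-1$.

Generate the pairs in order. If the real state of device $n$ is $s$, choose $(s,1)$ with probability $p_n(s,1)/\Pr[\omega_n=s]$. Otherwise, sample from $p_n$ conditioned on $\sigma_n=0$. Since $\omega_n$ is independent of the earlier steps, the pair has law $p_n$. Finally, sample $\zeta$ from its conditional law.

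The result has law $P_y$, and $\sigma_n=1$ implies $\omega_n'=\omega_n$. Both endpoints of every transmission in $\hat\mu(\Xi)$ thus have their real states, so the transmission is really available. ∎

Let $\mathcal C=[-R-2,R+2]^K$. Draw $Y(0)$ from $\rho$ conditioned on $\mathcal C$. On each slot $t$:

- Use Lemma 3 with $y=Y(t)$ and $\omega=\omega(t)$ to generate $\Xi(t)$. Put $W(t)=Y(t)+d(\Xi(t))$.
- If $\|W(t)\|_\infty\le R$, *accept*. Set $\tilde\mu(t)=\hat\mu(\Xi(t))$ and $Y(t+1)=W(t)-d(\Xi'(t))$, where $\Xi'(t)$ is a fresh independent trial.
- Otherwise, set $\tilde\mu(t)=0$ and $Y(t+1)=Y(t)$.

**Lemma 4.** *For all $t$, $Y(t)\in\mathcal C$ and $E[\tilde\mu(t)]\ge(1-\epsilon)\lambda$ entrywise.*

*Proof.* First suppose $Y(t)$ has the unconditioned law $\rho$. Then $(W(t),\Xi(t))$ is distributed as the independent pair $(W,\Xi)$. Replacing the trial by a fresh one, on an event determined by $W(t)$, preserves this law. So $\rho$ is stationary. In this case $E[\tilde\mu(t)]=q^2\nu_R\lambda$, where
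$$\nu_r=\Pr[\|W\|_\infty\le r]=(1-e^{-\theta r})^K.$$

Acceptance implies that both $Y(t)$ and $Y(t+1)$ lie in $\mathcal C$. So the chain never enters or leaves $\mathcal C$, and never accepts outside it. Hence $\rho$ conditioned on $\mathcal C$ is also stationary, and under it $E[\tilde\mu(t)]=q^2\nu_R\lambda/\rho(\mathcal C)$.

Now $\rho(\mathcal C)\le\nu_{R+4}$. For $r\ge R$, the derivative of $\ln\nu_r$ is $K\theta/(e^{\theta r}-1)\le\theta$. Thus
$$q^2\nu_R/\rho(\mathcal C)\ge e^{-36\theta}\ge1-\epsilon.\qquad∎$$

### B. Transmission Decisions

On slot $t$, each scheduler computes the conditional law of its choice in $\tilde\mu(t)$ given $\omega(0),\dots,\omega(t)$. This is a probability vector on its real menu. These vectors are rounded, one at a time, by the following rule of carpool type [13]. Let $J$ be the total number of distinct options in the network.

**Lemma 5.** *Given probability vectors on $J$ options one at a time, one can choose an option from the support of each so that the number of times any option has been chosen always differs from its accumulated probability by at most $J$.*

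*Proof.* Maintain an acyclic directed graph on the options, with arc weights in $(0,1]$. The invariant is that each option's count minus its accumulated probability equals its outgoing weight minus its incoming weight.

Given a vector $p$, choose an option $i$ in its support that has no arc to another member of the support. One exists by acyclicity. Add an arc $(i,j)$ of weight $p_j$ for every other $j$ in the support. While a directed cycle remains, subtract its smallest weight from all its arcs and delete the arcs of weight zero. These steps preserve the invariant, which implies the bound. ∎

### C. Algorithm Performance

**Theorem 3.** *Under independent mobility, for every feasible $\lambda$ and $0<\epsilon<1$, this causal algorithm gives $\overline x_k\ge(1-\epsilon)x_k(\lambda)$ for all $k$, with debt limit*
$$72\ln(K+1)/\epsilon+4+2J^2.$$
*The term $2J^2$ can be omitted if schedulers may time-share within a slot.*

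*Proof.* Let $a(t)$ and $h(t)$ be the conditional expectations of $\tilde\mu(t)$ and $Y(t)$ given the entire state sequence. Let $p(t)$ be the conditional probability of acceptance. None of these depends on states after slot $t$. In particular, $a(t)$ is the mean matrix of the vectors being rounded.

The trial $\Xi'(t)$ is independent of the state sequence and the acceptance event. Therefore
$$h_k(t+1)-h_k(t)=d_k(a(t))-p(t)q^2d_k(\lambda)\ge d_k(a(t))-\beta_k,$$
using $d_k(\lambda)\le\beta_k$ and $\beta_k\ge0$. Since $h(t)\in\mathcal C$, summing shows that $a(t)$ satisfies (1) with $D=2R+4$. Lemma 4 gives $E[a(t)]\ge(1-\epsilon)\lambda$. This proves the time-sharing claim.

Each option contributes at most 1 in absolute value to $d_k$ and to $x_k$. By Lemma 5, rounding changes their cumulative sums by at most $J^2$. So it leaves time averages unchanged and adds at most $2J^2$ in (1). ∎

## V. The Case of One-for-One Exchange

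Now let $\alpha=1$. A transmission between users then moves debt without changing its total. This conservation removes the logarithm.

### A. Poisson Contacts

Suppose the links of a finite directed graph receive independent Poisson arrivals. Suppose their rates form a *circulation*, so that the incoming and outgoing rates agree at each node. Each node has an integer level $Y_n$. An arrival on $(n,k)$ is accepted with probability $b(Y_n,Y_k)$, and then moves one unit from $Y_n$ to $Y_k$.

**Lemma 6.** *For every integer $L\ge1$ there are a law $\pi$ on $\{0,\dots,2L\}$ and a function $b$ with values in $[0,1]$, both depending only on $L$, with the following properties. If the initial levels are i.i.d. with law $\pi$, then the process is stationary and stays in $\{0,\dots,2L\}$. In expectation, every link accepts a fraction $\eta\ge1-9/(2L)$ of its arrivals.*

*Proof.* For $0\le i\le L$, define
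$$\pi(i)=\pi(2L-i)=\frac1\Gamma\binom{i+2}2,\qquad\Gamma=\frac{(L+1)(L+2)(2L+3)}6.$$
Put $\pi=0$ elsewhere. Let $\ell(i)=\pi(i-1)/\pi(i)$, so that $\ell(i)=i/(i+2)$ for $i\le L$. Define a non-decreasing function $g$ by
$$g(i)=-g(2L-i)=-\tfrac12(1-\ell(i)^2)\quad(i<L),\qquad g(L)=0.$$
Define $b$ by
$$\pi(i)\pi(j)b(i,j)=\sum_{m\ge0}\pi(i+m)\pi(j-m)\,[g(i+m)-g(j-m)],$$
where terms out of range are zero. Separating the first term gives
$$b(i,j)=g(i)-g(j)+\ell(j)\,\ell(2L-i)\,b(i+1,j-1). \tag{5}$$
The last term is zero if $j=0$ or $i=2L$.

*The values are probabilities.* The summand changes sign when its two arguments are exchanged, and is non-negative when the first is larger. Cancelling opposite terms shows that $b\ge0$, that $b(i,j)=0$ if $i=0$ or $j=2L$, and that $b(j,i)\le b(i,j)$ for $j<i$. In particular, the levels stay in range.

By downward induction on $i$ in (5), the bound $b\le1$ follows from
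$$g(i)-g(j)+\ell(j)\ell(2L-i)\le1\qquad(i\ge j). \tag{6}$$
If $j\le L\le i$, put $u=\ell(j)$ and $v=\ell(2L-i)$. The left side of (6) is then at most $1-(u-v)^2/2$. If $j\le i<L$, then $\ell(2L-i)=1/\ell(i+1)$, and
$$g(i)-g(j)\le\ell(i+1)-\ell(j)\le1-\ell(j)/\ell(i+1).$$
The case $L<j\le i$ follows from the symmetry $(i,j)\mapsto(2L-j,2L-i)$.

*Stationarity.* Under the product law, consider the net probability flow into a configuration $Y$, divided by the probability of $Y$. By (5), link $(n,k)$ contributes its rate times $g(Y_k)-g(Y_n)$. These contributions sum to zero because the rates form a circulation.

*Acceptance.* We have $\eta=\sum_{i,j}\pi(i)\pi(j)b(i,j)$. Multiply (5) by $i\pi(i)\pi(j)$, sum over $i$ and $j$, and use $\sum_j\pi(j)g(j)=0$. This gives
$$\eta=\sum_i i\,\pi(i)g(i)=\sum_{i<L}(L-i)\pi(i)(1-\ell(i)^2).$$
For $i<L$, we have $\Gamma\pi(i)(1-\ell(i)^2)=2(i+1)^2/(i+2)\ge2i$. Hence
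$$\eta\ge\frac{2L(L-1)}{(L+2)(2L+3)}\ge1-\frac9{2L}.\qquad∎$$

### B. Independent Mobility

Transmissions in a cell-partitioned network are simultaneous and dependent. However, property (L) bounds their covariance by that of a scaled Poisson process. This allows the real network to track the network of Lemma 6.

**Theorem 4.** *Assume independent mobility and $\alpha=1$, and let $\lambda$ be feasible. There is a constant $C$, depending on the network and on $\lambda$, such that for every $0<\epsilon<1$ some causal algorithm gives $\overline x_k\ge(1-\epsilon)x_k(\lambda)$ for all $k$, with debt limit $41/\epsilon+C$.*

The proof is given in the Appendix.

### C. Correlated Mobility

Let $K=2^M$, and label the users by $v\in\{-1,1\}^M$. There are no access points and no free rates. On each slot, a type $(i,s)\in\{1,\dots,M\}\times\{-1,1\}$ is drawn uniformly. Each pair of users that differ only in coordinate $i$ then occupies its own subcell. The member with $v_i=-s$ can send one packet to the member with $v_i=s$. Using every available link is feasible, so the optimal throughput is $K/2$.

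**Theorem 5.** *In this network, let $\alpha=1$ and let $D\ge\sqrt M/4$ be an integer. Every algorithm with debt limit $D$, even one that knows the future, loses at least a fraction $\sqrt{\log_2K}/(16D)$ of the optimal throughput.*

*Proof.* Since $\sum_vd_v(\mu)=0$, the sum of the queues changes only through truncation at zero. The total amount added by truncation, over all time, is therefore at most $KD$.

Consider a frame of $T=16D^2$ slots, and let $w$ be the amount added by truncation during it. Let $z_v$ be the downloads minus the uploads of user $v$ in the frame. Then $|z_v|\le D+w$.

Let $O_{i,s}$ count the slots of type $(i,s)$. Let $A_{i,s}\le O_{i,s}$ be the number of packets sent in those slots, divided by $K/2$. A packet of type $(i,s)$ adds $2s$ to $\sum_vv_iz_v$, and adds nothing to $\sum_vv_jz_v$ for $j\ne i$. Hence
$$A_{i,1}-A_{i,-1}=\frac1K\sum_vv_iz_v.$$
The coordinate functions are orthonormal under the uniform law. The Bessel and Cauchy–Schwarz inequalities give $\sum_i|A_{i,1}-A_{i,-1}|\le\sqrt M(D+w)$. Therefore
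$$T-\sum_{i,s}A_{i,s}\ge\sum_i|O_{i,1}-O_{i,-1}|-\sqrt M(D+w). \tag{7}$$

The variable $O_{i,1}-O_{i,-1}$ has second moment $u=T/M\ge1$, and fourth moment at most $u+3u^2\le4u^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt u/2$. So the left side of (7) has mean at least $\sqrt M(D-E[w])$. Divide by $T$ and average over frames. The contribution of $w$ vanishes because its total is bounded. ∎

For $M=1$, the direction can be placed in the state of one user, so the network has independent mobility. Adding users with no available links proves $c^*(K,1)\ge1/16$. This completes Theorem 1.

## VI. Conclusions

Under independent mobility, the best coefficient of $1/\epsilon$ in a deterministic reputation bound does not diverge as the free rate vanishes. Its worst case has order $\log K$ for every fixed exchange ratio between zero and one. It is bounded by an absolute constant when the ratio equals one. Knowledge of the future does not change these orders.

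Three questions remain open. The bounds do not match uniformly as $\alpha$ approaches one. No upper bound matching Theorem 5 is proved for correlated mobility. It is also open whether an efficient algorithm that does not know the statistics can attain the same limits.

## Appendix — Proof of Theorem 4

Call the transmissions of the reference policy *offers*. Merge the access points into a node 0, keeping their links distinct. If $d_k(\lambda)>0$, add a dummy link $(k,0)$ that is offered $d_k(\lambda)\le\beta_k$ on every slot. If $d_k(\lambda)<0$, add a dummy link $(0,k)$ that is offered $-d_k(\lambda)$.

Let $\mathcal E$ be the set of links with positive mean offer $\lambda_e$, assumed non-empty, and let $\lambda_{\min}$ be the smallest such mean. These means form a circulation. Every offer has size at most 2.

**Step 1: Covariance.** Fix real weights $f_e$. Let $F_z$ be the contribution of scheduler $z$ to $\sum_ef_e\mu_e^*$. Reveal the independent variables $\omega_n$ and $\zeta_z$ one at a time. Let $F_z^i$ be the conditional mean of $F_z$ after $i$ of them have been revealed. Let $\partial_iF_z$ be the change in $F_z^i$ when variable $i$ is independently resampled.

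Orthogonality of martingale differences gives $\operatorname{Var}(F_z)=\frac12\sum_iE[(\partial_iF_z)^2]$, and likewise for $\sum_zF_z$. By (L), for each $i$ at most four of the $\partial_iF_z$ are nonzero. The Cauchy–Schwarz inequality then gives
$$\operatorname{Var}\Big(\sum_zF_z\Big)\le4\sum_z\operatorname{Var}(F_z)\le4\sum_ef_e^2\lambda_e.$$
The last step holds because each scheduler offers at most one transmission, of size at most 1. Dummy offers are constant. So the covariance matrix $\Sigma$ of the offers satisfies $\Sigma\preceq4\operatorname{diag}(\lambda)$.

**Step 2: Coupling.** Let $A$ be the vector of total offers in a block of $T$ slots. Let $X$ be an independent centered Gaussian vector with covariance $T(4\operatorname{diag}(\lambda)-\Sigma)$. Let $P$ have independent Poisson entries with means $T\lambda_e/4$.

By the central limit theorem, $(A+X-T\lambda)/\sqrt T$ and $(4P-T\lambda)/\sqrt T$ converge in law to the same Gaussian. Their second moments equal those of the limit. Weak convergence together with convergence of second moments implies convergence in quadratic Wasserstein distance [15, Theorem 6.9]. Hence there is a coupling with $E\|4P-A-X\|^2=o(T)$.

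Define
$$\xi=E[4P\mid A]-A=E[4P-A-X\mid A].$$
Then $E[\xi]=0$ and $E\|\xi\|^2=o(T)$. Fix $T$, independently of $\epsilon$, so that
$$\delta=\frac{E\|\xi\|^2}{T\lambda_{\min}}\le\frac1{10|\mathcal E|}.$$
Set $L=\lceil5/\epsilon\rceil$ and $B=2T+10\delta/\epsilon$.

**Step 3: Requests.** Let $A^1,A^2,\dots$ be i.i.d. copies of $A$, with corresponding errors $\xi^j$. Sample each $P^j$ from the coupling given $A^j$. Place these arrivals independently and uniformly in the $j$th interval of length $T$ on a virtual time axis. This produces independent Poisson processes with rates $\lambda_e/4$. Use them to drive the stationary network of Lemma 6.

Define the *request* $a_e^j$ as four times the conditional expected number of arrivals accepted on $e$ in interval $j$, given $A^1,\dots,A^j$. Then
$$0\le a^j\le A^j+\xi^j,\qquad E[a^j]=\eta T\lambda. \tag{8}$$
Conditioning also on later blocks does not change $a^j$. So over consecutive values of $j$, the net requested flow into any node is four times the conditional expected change in its level. This is at most $8L$.

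**Step 4: The real algorithm.** Keep a request queue $U_e$ for each link, initially empty. Carry out an offer on $e$ exactly when $U_e$ is at least its size, and subtract that size from $U_e$.

Put $Z_e=\max[U_e-2T-2,0]$. A block of $T$ slots is *active* if $Z_e\le B$ for every $e$ at its start. At the end of the $j$th active block, let $A^j$ be its total offers and add $a^j$ to the queues. Nothing is added after an inactive block.

Inactive blocks drain the queues, so there are infinitely many active blocks with probability 1. Activity is decided before a block is seen, so the $A^j$ are i.i.d., as Step 3 requires. Since $A$ takes finitely many values, (8) gives $U_e\le B+c$ at all times, for a constant $c$ independent of $\epsilon$.

Over any interval of slots, the flow on a link equals the requests added minus the change in its queue. The net flow into a user is therefore at most
$$8L+|\mathcal E|(B+c)\le41/\epsilon+C.$$
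Dummy inflow is non-negative, and dummy outflow is at most $\beta_k$ per slot. This proves (1).

**Step 5: Throughput.** If a block starts with backlog $U_e$, then its service leaves at most $\max[U_e-A_e,2]$. Using (8) and $A_e\le2T$, the next value of $Z_e$ is at most $\max[Z_e+\xi_e,0]$ after an active block. It is at most $\max[Z_e-A_e,0]$ after an inactive block.

Thus $\sum_eZ_e^2$ has expected drift at most $E\|\xi\|^2$ in an active block. In an inactive block, no $Z_e$ increases, and some $e$ has $Z_e>B\ge A_e$. The drift is then at most $-BT\lambda_{\min}$. Summing the drifts shows that the expected number of inactive blocks among the first $t$ is at most $t\delta/B$.

The expected sum of $A^j+\xi^j$ over the active blocks among the first $t$ is therefore at least $tT(1-\delta/B)\lambda$. The vectors $A^j+\xi^j-a^j$ are non-negative. So their sum over those blocks is at most their sum over all $j\le t$, which has mean $tT(1-\eta)\lambda$.

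Hence link $e$ receives requests at expected rate at least
$$\left(1-\frac\delta B-\frac9{2L}\right)\lambda_e\ge(1-\epsilon)\lambda_e.$$
The request queues are bounded, so the transmission rates satisfy the same bound. ∎
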